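# A Short Proof of the Regret Bound for Two-Cycle Mobile Push Advertising

Claude

*Autonomous unpublished manuscript*

We revisit a resource-allocation problem introduced by Wang, Truong, Zhu and Zhang. A platform sends each user at most one "push message" and is paid per clickthrough, up to a budget for each message. One message has a positive reward and no budget, and every user is at least as likely to click on it as on any other. In the *big-data scaling* of the problem, the set of messages is fixed, the budgets and the number of users are proportional to $t$, and user profiles are drawn independently from a density that is bounded below on the set of admissible profiles. The main theorem of Wang et al. states that their two-cycle Reservation Algorithm, with a reservation level of order $\sqrt t\log t$, then has regret $O(t^{1/4}\log t)$ almost surely.

We give an elementary proof of this theorem, for the same algorithm and under the same assumptions, in the form $O(t^{1/4}\sqrt{\log t})$. The original proof combines generalized network flows with a smoothness theorem for optimal dual variables. Ours uses neither flows nor duality. We write down one feasible plan for the second cycle, in which the unbudgeted message absorbs all the noise of the first cycle, and we show by counting that this plan loses little.

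## 1. Introduction

Mobile commerce platforms advertise by sending short notifications to their customers' phones. Advertisers pay for clickthroughs, but only until their daily budgets run out. A message that is sent too widely therefore wastes users, while one that is sent too narrowly leaves part of its budget unspent. Since users take hours to respond, the platform has few chances in a day to correct either error.

Wang, Truong, Zhu and Zhang (n.d.) formulate this problem for Alibaba Group and show that a single correction is already valuable. Sending all messages at once according to a linear program can incur a regret of order $\sqrt t$ in a system of size $t$. Their *Reservation Algorithm* holds back some users, observes the responses of the others, and assigns the reserved users by a second linear program. Their main result (Theorem 8 of their paper) is that under big-data scaling, and in the presence of an unbudgeted message that all users prefer, the regret falls to $O(t^{1/4}\log t)$.

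In this paper, we give a simpler proof of that result. An example conveys the idea.

**Example 1.** Message 1 has no budget, and message 2 has a budget of 10,000 clickthroughs. We expect 9,700 clickthroughs on message 2 in the first cycle, and 300 more from reserved users. Suppose that each user reserved from message 2 is at least 2 times as likely to click on message 1 as on message 2. Suppose also that we have reserved many users from message 1 for whom this ratio is at most 2.01.

If the first cycle yields 9,750 clickthroughs, we move reserved users worth 50 clickthroughs away from message 2, and gain at least 100 expected clickthroughs on message 1. If it yields 9,650, we move users the other way, and give up at most 100.5. When these two outcomes are equally likely, the correction costs at most 0.25 clickthroughs on average.

Thus, noise is cheap to correct if clickthroughs can be exchanged in the two directions at nearly the same rate. We will show that the users reserved by the algorithm offer such rates.

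### 1.1. Overview of the Proof and Contributions

Wang et al. show that, with high probability, the two cycles together form an *optimal* solution to a linear program with perturbed capacities. To do so, they build a generalized flow network, design two augmentation algorithms, and track the users that shortest augmenting paths and cycles can visit (their Theorems 3–5). To estimate the value of the perturbed program, they prove that its optimal dual variables change slowly with the capacities, and integrate these variables (their Theorems 2 and 7).

We need only a *feasible* solution to the second linear program, since the algorithm optimizes that program. We obtain one by exchanging users between each budgeted message $j$ and message 1, as in Example 1.

The step that makes this work is Lemma 2. Order the users by the ratio of their clickthrough probabilities for messages 1 and $j$. The algorithm reserves from message $j$ starting at one end of this order, and from message 1 starting at the other. If the exchange rates differed much to our disadvantage, the two segments would overlap in a long interval. That interval would contain more reserved users than the whole reserve can hold.

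The only outside results that we use in the analysis are Hoeffding's inequality and the Borel–Cantelli lemma. We do not claim the factor $\sqrt{\log t}$ as an improvement, because it can also be read off from the estimates of Wang et al.

## 2. Literature Review

The closest work is that of Wang et al., and we know of no other proof of their theorem. The model, the algorithm and the linear-programming bound are theirs. We also keep four elements of their analysis: the division of the regret into two gaps, the cancellation of a term that is linear in the noise, the variance bound for the second cycle, and the use of a grid with the Borel–Cantelli lemma. They too use message 1 as an outlet, when bounding the size of augmenting flows. Our contribution is the overlap argument and the explicit exchange, which together replace their flow and duality analyses.

Cancelling observed noise by a linear correction is a known idea in revenue management. Jasin (2014) uses it to design self-adjusting prices, and Chen, Jasin and Duenyas (2016) show that it suffices to adjust a small set of products. Our exchange is a correction of this kind. In contrast to theirs, it appears only in the analysis, and it must be made with the users that the algorithm has chosen to reserve.

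Reiman and Wang (2008), Jasin and Kumar (2012), Bumpensanti and Wang (2020), and Li, Wang and Zhang (2024) study how re-solving a linear program reduces regret. Jiang, Ma and Zhang (2022) and Chen and Wang (2025) treat continuously distributed rewards without non-degeneracy assumptions. Like us, Jiang et al. modify an optimal solution into a feasible solution of a nearby program, and they rely on a lower bound on the density. However, in all of these models, demand arrives exogenously and the remaining capacity is observed throughout the horizon. Their guarantees therefore do not cover the Reservation Algorithm.

## 3. Model Formulation

We recall the model of Wang et al., with $n$ users and $m\ge2$ messages.

**Clickthrough probabilities.** User $i$ clicks on message $j$, if she receives it, with known probability $p_{ij}$, independently of other users. Her *profile* is $p_i=(p_{i1},\dots,p_{im})$, and the $n$ profiles form the *user pool*. Until Section 10 we fix a pool in which every $p_{ij}$ is positive. Under big-data scaling, almost every pool is of this kind.

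**Cycles.** A policy sends messages in cycles, and may use the responses from earlier cycles. No user receives two messages.

**Reward and budget.** Message $j$ has a reward $r_j$ and a capacity $c_j\ge0$. If it receives $N_j$ clickthroughs, it earns $r_j\min(N_j,c_j)$.

**Special message 1.** The first message is an unbudgeted personal recommendation.

**Assumption 1.** *$c_1=\infty$, and for all $i$ and $j$, we have $p_{i1}\ge p_{ij}$ and $r_j\ge r_1>0$.*

These are all standing conditions in the analysis of Wang et al. We choose units so that $r_1=1$, and define
$$K\equiv\max_j r_j\ge1,\qquad q_{ij}\equiv p_{i1}/p_{ij}\ge1 .$$
The ratio $q_{ij}$ is the rate at which user $i$ converts expected clickthroughs on message $j$ into expected clickthroughs on message 1.

## 4. Performance Measure

The value of a policy $\Pi$ is $V^\Pi=\mathbf E[\sum_j r_j\min(N_j,c_j)]$. Let OPT be an optimal policy when there is no limit on the number of cycles. The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$.

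## 5. Linear-Programming Upper Bound on OPT

Let $s_{ij}$ denote the fraction of user $i$ that is assigned to message $j$, and consider
$$
V^{LP}=\max_{s\ge0}\Big\{\sum_{i,j}r_js_{ij}p_{ij}\ :\ \sum_i s_{ij}p_{ij}\le c_j\ \ \forall j,\quad \sum_j s_{ij}=1\ \ \forall i\Big\}.\tag{1}
$$
The following standard bound is also Theorem 1 of Wang et al. Its proof, like all proofs not given in the text, is in the Appendix.

**Theorem 1.** $V^{OPT}\le V^{LP}$.

## 6. The Reservation Algorithm

Given a *reservation level* $\Delta>0$, the algorithm of Wang et al. proceeds as follows. In each cycle, it randomizes independently across users.

1. Find an optimal solution $s^*$ to (1) with at most $n+m^2$ non-zero entries. (Any basic optimal solution qualifies.) For a set $R$ of users, write $w_j(R)\equiv\sum_{i\in R}s^*_{ij}p_{ij}$, and let $b_j\equiv\sum_i s^*_{ij}p_{ij}\le c_j$.

2. For each ordered pair of messages $j\ne k$, choose a set of users $R^{jk}$ that minimizes $w_j(R^{jk})$ subject to $w_j(R^{jk})\ge\min(\Delta,b_j)$ and
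$$p_{ik}/p_{ij}\ge p_{lk}/p_{lj}\qquad\forall i\in R^{jk},\ l\notin R^{jk}.\tag{2}$$

3. Define the *reserve* $u_{ij}\equiv s^*_{ij}\mathbf 1(i\in\bigcup_{k\ne j}R^{jk})$. In the first cycle, user $i$ receives message $j$ with probability $s^*_{ij}-u_{ij}$.

4. Observe the number $D_j$ of first-cycle clickthroughs on each message $j$. Find an optimal solution $x^{(2)}$ to
$$
\max_{x\ge0}\Big\{\sum_{i,j}r_jx_{ij}p_{ij}\ :\ \sum_i x_{ij}p_{ij}\le(c_j-D_j)^+\ \ \forall j,\quad \sum_jx_{ij}=\sum_ju_{ij}\ \ \forall i\Big\}.\tag{3}
$$

5. In the second cycle, each user $i$ who has not been contacted receives message $j$ with probability $x^{(2)}_{ij}/\sum_kx^{(2)}_{ik}$.

Both linear programs are feasible because $c_1=\infty$. We write $V^{RA}$ for the value of the algorithm. Our results hold however ties are broken in Steps 1, 2 and 4.

One candidate in Step 2 is obtained by adding users in decreasing order of $p_{ik}/p_{ij}$ until $w_j$ reaches $\min(\Delta,b_j)$. Each user adds at most 1, so
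$$\min(\Delta,b_j)\le w_j(R^{jk})\le\Delta+1.\tag{4}$$
It follows that the reserve is small, even when measured in clickthroughs on message 1.

**Lemma 1.** *If $s^*_{ij}>0$, then $q_{ij}\le K$. Moreover,*
$$\sum_i p_{i1}\sum_ju_{ij}\le M\equiv Km^2(\Delta+1).$$

*Proof.* If $q_{ij}>K$, then $p_{i1}>r_jp_{ij}$, so moving a positive amount $s^*_{ij}$ to message 1 would improve $s^*$. This proves the first claim. Together with (4), it gives
$$\sum_{i,j}u_{ij}p_{i1}\le K\sum_{i,j}u_{ij}p_{ij}\le K\sum_j\sum_{k\ne j}w_j(R^{jk})\le M.\qquad\square$$

## 7. Overview of the Analysis

Let $\mu_j\equiv\sum_ix^{(2)}_{ij}p_{ij}$ be the number of clickthroughs planned for message $j$ in the second cycle, and let
$$W\equiv\sum_jr_j\big[\min(D_j,c_j)+\mu_j\big].$$
Thus, $W$ is the reward earned in the first cycle plus the optimal value of (3). We write
$$V^{LP}-V^{RA}=\big(V^{LP}-\mathbf E[W]\big)+\big(\mathbf E[W]-V^{RA}\big).\tag{5}$$

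The first gap is the cost of correcting the noise $\delta_j\equiv D_j-\mathbf E[D_j]$ of the first cycle. We bound it in Section 8 for pools that are sufficiently diverse. The second gap is the cost of the noise of the second cycle, which is never corrected. We show in Section 9 that it is $O(\sqrt M)$. In Section 10, we verify that big-data scaling produces diverse pools.

We will use the following inequality of Hoeffding (1963). If $X$ is a sum of $n$ independent random variables with values in $[0,1]$, then
$$P(|X-\mathbf E[X]|\ge z)\le2e^{-2z^2/n}\qquad\forall z>0.\tag{6}$$

## 8. Bound on the First Gap via Exchanges with Message 1

Fix $\epsilon\in(0,1]$. For $j\ge2$ and $a\in[1,K]$, define the *window*
$$B_j(a)\equiv\{i:\ a<q_{ij}<a+\epsilon,\ \ q_{ik}>K\ \ \forall k\notin\{1,j\}\}.$$
By Lemma 1, $s^*$ assigns the users in this window only to messages 1 and $j$. We call the pool *$\epsilon$-diverse at level $\Delta$* if every window outweighs the reserve, that is,
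$$\sum_{i\in B_j(a)}p_{i1}>M\qquad\forall j\ge2,\ a\in[1,K].\tag{7}$$

According to (2), the set $R^{j1}$ consists of the users with the largest values of $q_{ij}$, and $R^{1j}$ consists of those with the smallest. Define the *exchange rate* of message $j\ge2$ as
$$a_j\equiv\min\big(\{K\}\cup\{q_{ij}:i\in R^{j1}\}\big)\in[1,K].$$
Every user in $R^{j1}$ has $q_{ij}\ge a_j$. The next lemma shows that exchanges in the opposite direction are available at almost the same rate.

**Lemma 2.** *If (7) holds, then for each $j\ge2$,*
$$q_{lj}\le a_j+\epsilon\quad\forall l\in R^{1j},\qquad\text{and}\qquad w_1(R^{1j})\ge\Delta.$$

*Proof.* Suppose that $q_{lj}>a_j+\epsilon$ for some $l\in R^{1j}$, and take any $i\in B_j(a_j)$.

- Since $q_{ij}<q_{lj}$, we have $i\in R^{1j}$, so $u_{i1}=s^*_{i1}$.
- If $s^*_{ij}>0$, then $a_j<q_{ij}\le K$ by Lemma 1. Hence $a_j$ is the ratio of some member of $R^{j1}$. Since user $i$ has a larger ratio, $i\in R^{j1}$, so $u_{ij}=s^*_{ij}$.

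User $i$ is assigned to no other message, so $\sum_ku_{ik}=1$. Thus the whole window $B_j(a_j)$ is reserved, and (7) contradicts Lemma 1.

For the second claim, the users in $B_j(K)$ are assigned entirely to message 1 by Lemma 1. Hence $b_1>M>\Delta$, and (4) gives $w_1(R^{1j})\ge\Delta$. $\square$

**Theorem 2.** *Under Assumption 1, if the pool is $\epsilon$-diverse at level $\Delta$ for some $\epsilon\in(0,1]$, then*
$$V^{LP}-\mathbf E[W]\le\epsilon\Delta+4Kmn\exp\Big(-\frac{\Delta^2}{2K^2m^2n}\Big).$$

The proof repeats the calculation of Example 1. Unless the noise is unusually large, we can return each message $j\ge2$ to its planned total $b_j$ by exchanging reserved users with message 1. Message 1 gains at least $a_j\delta_j-\epsilon|\delta_j|$ from this exchange, and $a_j\delta_j$ has mean zero.

## 9. Bound on the Second Gap

By Lemma 1, at most $M$ clickthroughs can be planned for the second cycle, however the reserve is assigned. The actual number therefore fluctuates by $O(\sqrt M)$.

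**Theorem 3.** *Under Assumption 1,*
$$\mathbf E[W]-V^{RA}\le Km\big(\sqrt{M+m^2}+m^2\big).$$

## 10. Big-Data Scaling

We now let the pool be random. The problem of size $t=1,2,\dots$ has $n=t\bar n$ users and capacities $c_j=t\bar c_j$ for $j\ge2$. The number $m$, the rewards, $\bar n$ and the $\bar c_j$ do not depend on $t$, and $\sum_{j\ge2}\bar c_j>0$. For a constant $\bar p\in(0,1]$, the admissible profiles form the set
$$\mathcal P=\{y\in[0,\bar p]^m:\ y_1\ge y_j\ \ \forall j\}.$$

**Assumption 2 (Big-Data Scaling).** *In each problem, the profiles are independent samples from a fixed density $f$ on $\mathcal P$, and $f\ge\underline f>0$ on $\mathcal P$.*

Wang et al. also assume that $f$ is bounded above, which we do not need. For an arbitrary constant $C>0$, they set the reservation level to
$$\Delta(t)\equiv C\Big(\sum_{j=2}^m\sqrt{t\bar c_j}\Big)\log\Big(\sum_{j=2}^mt\bar c_j\Big)=\Theta(\sqrt t\log t).\tag{8}$$
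Then $M=\Theta(\sqrt t\log t)$, whereas the sum in (7) has mean at least of order $\epsilon t$. This leaves ample room to take $\epsilon=t^{-1/3}$.

**Lemma 3.** *Under Assumptions 1 and 2, with probability 1, the pool of problem $t$ is $t^{-1/3}$-diverse at level $\Delta(t)$ for all sufficiently large $t$.*

## 11. Asymptotic Regret of the Reservation Algorithm

Let $V_t^{OPT}$, $V_t^{LP}$ and $V_t^{RA}$ denote the values for problem $t$, conditional on its pool. Combining the bounds on the two gaps, we obtain the main theorem of Wang et al.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and that the Reservation Algorithm uses the level (8). There is a deterministic constant $A$ such that, with probability 1, for all sufficiently large $t$,*
$$V_t^{OPT}-V_t^{RA}\le V_t^{LP}-V_t^{RA}\le A\,t^{1/4}\sqrt{\log t}.$$
*In particular, the regret is $O(t^{1/4}\log t)$ with probability 1.*

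Wang et al. also exhibit instances in which the algorithm earns $\Omega(\sqrt t)$ more than its one-cycle counterpart (their Theorem 10). That argument uses the Reservation Algorithm only through the estimate $V_t^{LP}-V_t^{RA}=o(\sqrt t)$, which Theorem 4 supplies.

## References

Bumpensanti, Pornpawee, He Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7) 2993–3009.

Chen, Qi, Stefanus Jasin, Izak Duenyas. 2016. Real-time dynamic pricing with minimal and flexible price adjustment. *Management Science* **62**(8) 2437–2455.

Chen, Yilun, Wenjia Wang. 2025. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Hoeffding, Wassily. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**(301) 13–30.

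Jasin, Stefanus. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* **62**(5) 1168–1178.

Jasin, Stefanus, Sunil Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* **37**(2) 313–345.

Jiang, Jiashuo, Will Ma, Jiawei Zhang. 2022. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

Li, Guokai, Zizhuo Wang, Jingwei Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Reiman, Martin I., Qiong Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* **33**(2) 257–282.

Wang, Xinshang, Van-Anh Truong, Shenghuo Zhu, Qiong Zhang. n.d. Dynamic optimization of mobile push advertising campaigns. Manuscript submitted to *Management Science*.

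## 12. Appendix

**Proof of Theorem 1.**

Take any policy, and reveal the responses in the order in which users are contacted, breaking ties by index. If user $i$ is sent message $j$, and $N$ earlier users have clicked on it, let $J_{ij}=\min(1,(c_j-N)^+)$. Otherwise, let $J_{ij}=0$. A clickthrough by user $i$ adds $J_{ij}$ to the paid clickthroughs of message $j$, and $J_{ij}$ is determined before her response is revealed. Hence
$$\sum_i\mathbf E[J_{ij}]p_{ij}=\mathbf E[\min(N_j,c_j)]\le c_j,\qquad\sum_j\mathbf E[J_{ij}]\le1.$$
Set $s_{ij}=\mathbf E[J_{ij}]$, and assign the remainder of each user to message 1. The result is feasible for (1), and its objective value is at least the value of the policy. $\square$

**Proof of Theorem 2.**

Let $\mathcal O$ be the event that $|\delta_j|\le\Delta/(2Km)$ for all $j\ge2$. We first construct a feasible solution to (3) on this event.

*The exchange.* For $j\ge2$, define the signed amount of user $i$ to be moved from message $j$ to message 1 as
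$$
y_{ij}\equiv\begin{cases}
\delta_j\,u_{ij}\Big/\sum_{l\in R^{j1}}s^*_{lj}p_{lj}, & \text{if }\delta_j>0\text{ and }i\in R^{j1},\\[4pt]
\delta_j\,u_{i1}\Big/\sum_{l\in R^{1j}}s^*_{l1}p_{lj}, & \text{if }\delta_j<0\text{ and }i\in R^{1j},\\[4pt]
0,&\text{otherwise.}
\end{cases}
$$
For either sign of $\delta_j$, the relevant denominator is at least $\Delta/(2K)$:

- If $\delta_j>0$, then message $j$ was sent in the first cycle, so some user outside $R^{j1}$ has $s^*_{ij}>0$. Thus $w_j(R^{j1})<b_j$, and (4) forces $w_j(R^{j1})\ge\Delta$.
- If $\delta_j<0$, then by Lemma 2 the denominator is at least $w_1(R^{1j})/(a_j+\epsilon)\ge\Delta/(2K)$.

On $\mathcal O$, we therefore have $-u_{i1}/m\le y_{ij}\le u_{ij}/m$. It follows that
$$x_{i1}\equiv u_{i1}+\sum_{j\ge2}y_{ij},\qquad x_{ij}\equiv u_{ij}-y_{ij}\quad(j\ge2)$$
defines a non-negative matrix with the same row sums as $u$.

*Feasibility.* Step 3 of the algorithm gives $D_j+\sum_iu_{ij}p_{ij}=b_j+\delta_j$ for every $j$. Since $u_{ij}=s^*_{ij}$ on $R^{j1}$ and $u_{i1}=s^*_{i1}$ on $R^{1j}$, we also have $\sum_iy_{ij}p_{ij}=\delta_j$. Hence
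$$D_j+\sum_ix_{ij}p_{ij}=b_j\le c_j\qquad\forall j\ge2.\tag{9}$$
In particular, $D_j\le c_j$, and $x$ is feasible for (3).

*Value.* If $y_{ij}>0$, then $q_{ij}\ge a_j$. If $y_{ij}<0$, then $q_{ij}\le a_j+\epsilon$ by Lemma 2. Thus
$$\sum_iy_{ij}p_{i1}=\sum_iy_{ij}p_{ij}q_{ij}\ge a_j\delta_j-\epsilon|\delta_j|.$$
Let $L\equiv\delta_1+\sum_{j\ge2}a_j\delta_j$. Summing over $j\ge2$, we obtain
$$D_1+\sum_ix_{i1}p_{i1}\ge b_1+L-\epsilon\Delta.\tag{10}$$
The solution $x^{(2)}$ is at least as good as $x$, and $V^{LP}=\sum_jr_jb_j$ with $r_1=1$. So (9) and (10) give
$$V^{LP}+L-W\le\epsilon\Delta\qquad\text{on }\mathcal O.$$

*Expectation.* On every outcome, we have $V^{LP}\le Kn$, $L\le K\sum_jD_j\le Kn$ and $W\ge0$. Moreover, $\mathbf E[L]=0$, because the rates $a_j$ are determined before the first cycle. Therefore,
$$V^{LP}-\mathbf E[W]=\mathbf E[V^{LP}+L-W]\le\epsilon\Delta+2Kn\,(1-P(\mathcal O)).$$
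Each $D_j$ is a sum of $n$ independent Bernoulli variables. By (6) and a union bound, $1-P(\mathcal O)\le2m\exp(-\Delta^2/(2K^2m^2n))$. $\square$

**Proof of Theorem 3.**

Condition on everything that happens before Step 5. The number $D'_j$ of second-cycle clickthroughs on message $j$ is then a sum of independent Bernoulli variables. Let $\nu_j$ be its mean, which is also an upper bound on its variance.

Consider a user $i$ whom $s^*$ assigns to a single message. Either $\sum_ku_{ik}=0$ and she has been contacted, or $\sum_ku_{ik}=1$ and she has not. In both cases, she contributes exactly $x^{(2)}_{ij}p_{ij}$ to $\nu_j$. By Step 1, there are at most $m^2$ other users, and their contributions to $\nu_j$ and to $\mu_j$ each lie in $[0,1]$. Hence $|\nu_j-\mu_j|\le m^2$. Since $\mu_j\le\sum_ip_{i1}\sum_ku_{ik}\le M$ by Lemma 1, we get
$$\mathbf E\big[|D'_j-\mu_j|\big]\le\sqrt{\nu_j}+m^2\le\sqrt{M+m^2}+m^2.$$

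Finally, the constraint $\mu_j\le(c_j-D_j)^+$ implies that
$$
\begin{aligned}
\min(D_j+D'_j,c_j)&=\min(D_j,c_j)+\min\big(D'_j,(c_j-D_j)^+\big)\\
&\ge\min(D_j,c_j)+\mu_j-|D'_j-\mu_j|.
\end{aligned}
$$
Multiplying by $r_j\le K$, summing over $j$ and taking expectations proves the theorem. $\square$

**Proof of Lemma 3.**

Let $\epsilon=t^{-1/3}$ and $h=\epsilon/2$. Consider the intervals $(g,g+h)\subseteq[1,K+1]$ with $g\in\{1,1+h,1+2h,\dots\}$. There are at most $K/h$ of them, and every interval $(a,a+\epsilon)$ with $a\in[1,K]$ contains one. Thus (7) holds if, for every such $g$ and every $j\ge2$, the sum
$$X_{jg}\equiv\sum_{i=1}^np_{i1}\mathbf 1\big(g<q_{ij}<g+h,\ \ q_{ik}>K\ \ \forall k\notin\{1,j\}\big)$$
exceeds $M$.

Given $p_{i1}=z$, the indicator requires that $p_{ij}\in(z/(g+h),\,z/g)$ and that the other $m-2$ coordinates lie in $(0,z/K)$. For $z\le\bar p$, all such profiles belong to $\mathcal P$. Hence
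$$\mathbf E[X_{jg}]\ge n\underline f\int_0^{\bar p}z\cdot\frac{zh}{g(g+h)}\cdot\Big(\frac zK\Big)^{m-2}dz\ge\kappa nh,\qquad\kappa\equiv\frac{\underline f\,\bar p^{\,m+1}}{(m+1)(K+1)^m}.$$
Since $nh=\Theta(t^{2/3})$ and $M=\Theta(\sqrt t\log t)$, we have $M\le\kappa nh/2$ for large $t$. By (6) and a union bound, the probability that (7) fails in problem $t$ is then at most
$$\frac{2mK}{h}\exp\Big(-\frac{\kappa^2nh^2}{2}\Big)=4mK\,t^{1/3}\exp\Big(-\frac{\kappa^2\bar n\,t^{1/3}}{8}\Big).$$
These probabilities have a finite sum over $t$. By the Borel–Cantelli lemma, almost surely (7) fails for only finitely many $t$. $\square$

**Proof of Theorem 4.**

The first inequality is Theorem 1. By Lemma 3, with probability 1, Theorem 2 applies with $\epsilon=t^{-1/3}$ for all sufficiently large $t$. Substituting Theorems 2 and 3 into (5), and using (8), we obtain
$$V_t^{LP}-V_t^{RA}\le O(t^{1/6}\log t)+O(t)\,e^{-\Omega(\log^2t)}+O\big(t^{1/4}\sqrt{\log t}\big)=O\big(t^{1/4}\sqrt{\log t}\big).$$
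The implied constants depend only on $m$, $K$, $C$, $\bar n$ and $\bar c_2,\dots,\bar c_m$. $\square$
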